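# Minimax Regret of Block Coordinate Gradient Methods for Online Convex Programming with General Bregman Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex programming on a product of $N\ge2$ compact convex sets, when only one block of one subgradient is observed for each of $T$ losses fixed in advance. The geometry is given by a norm invariant under sign changes of the blocks and by a strongly convex Bregman function, which need not be separable. We normalize it so that mirror descent with full gradients has regret $O(\sqrt T)$. We prove that the minimax regret, in the worst case over all such geometries and all dimensions, is
$$\Theta\Big(\min\Big\{T,\ N^{1/4}T^{3/4},\ N\sqrt{T/\log N}\Big\}\Big).$$
The same quantity divided by $T$ is the minimax error in stochastic convex optimization with a fresh sample for each block gradient. Hence the order $\sqrt{NT}$ of the separable theory is not attainable in general. We also show that it is attainable in every geometry if the fixed blocks are replaced by random subspaces of dimension at most $\lceil n/N\rceil+1$, where $n$ is the number of variables.

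**Keywords.** Block coordinate gradient method, Bregman function, Minimax regret, Stochastic optimization, Acyclic groups.

## 1 Introduction

Online convex programming is a basic model of repeated decision making. At time step $t$, a decision maker selects a point $x^t$ in a convex set $\Omega\subseteq\mathbb R^n$, and is then charged a convex loss $F^t(x^t)$. Performance is measured by the regret
$$R(T)=\sum_{t=1}^TF^t(x^t)-\min_{u\in\Omega}\sum_{t=1}^TF^t(u).$$
Zinkevich [26] obtained regret $O(\sqrt T)$ in the Euclidean geometry, and mirror descent [17] extends this to other geometries. If $h:\Omega\to[0,D^2]$ is 1-strongly convex for some norm, and the subgradients have dual norm at most $G$, then the regret is $O(GD\sqrt T)$. With a suitable Bregman function $h$, this bound is nearly optimal in great generality [11, 23].

For large problems, one would like to evaluate only one block of the gradient at each step. Hua, Kadomoto and Yamashita [13] studied such block coordinate gradient (BCG) methods on a product $\Omega=\Omega_1\times\cdots\times\Omega_N$ in the Euclidean geometry. Their random rule has expected regret $O(N\sqrt T)$, which becomes $O(\sqrt{NT})$ if there is no regularization term and the learning rate is tuned. Related bounds are due to Wang and Banerjee [24]. Dang and Lan [8] and Deng, Lan and Rangarajan [9] treat Bregman functions that are sums of functions of single blocks. Acharya et al. [1] show that the factor $\sqrt N$ is necessary for Euclidean coordinates, even under adaptive sampling. The cyclic methods of [13, 25] use each loss for all $N$ blocks, and so belong to a different information model.

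These results suggest a general principle: $N$ steps with one block each are worth one step with the full gradient. The paper [13] closes by asking whether its bounds extend to methods with variable Bregman functions. A good Bregman function on a product set need not be separable, and the analyses above do not cover that case.

In this paper, we settle the question for methods that see one block gradient per loss. We assume that the losses are fixed in advance, and that the norm is invariant under sign changes of the blocks. For $N\ge2$, put
$$\Lambda(N,T)=\min\Big\{T,\ N^{1/4}T^{3/4},\ N\sqrt{T/\log N}\Big\}.\tag{1.1}$$
The transitions between the three terms occur at $T=N$ and $T=N^3/\log^2N$.

Firstly, we give BCG methods with expected regret $O(GD\Lambda(N,T))$ in every such geometry.

Secondly, for all $N$ and $T$ we construct a geometry in which every method has expected regret at least $cGD\Lambda(N,T)$. This is the main part of the paper. It shows that the principle above is false, however the sampling probabilities and the Bregman functions are adapted. The lower bound also holds in stochastic optimization. There, for small $\epsilon$, accuracy $\epsilon GD$ costs
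$$\Theta\Big(\min\Big\{\frac N{\epsilon^4},\ \frac{N^2}{\epsilon^2\log N}\Big\}\Big)\tag{1.2}$$
block gradients in the worst case when each uses a fresh sample. Reading all blocks of each sample gradient costs only $O(N/\epsilon^2)$. The dimension of the hard instance depends on $N$ and $T$ and is extremely large, so these are statements about dimension-free guarantees.

Thirdly, we show that the principle becomes true when the blocks vary. For every norm and every compact convex $\Omega$, we obtain regret $O(GD\sqrt{nT/b})$ from $b\le n$ random directional derivatives per loss. Bounds of this type are known from the study of two-point feedback in Euclidean and $\ell_p$ geometries [2, 10, 21]. Ours has no geometry-dependent or logarithmic factor beyond $GD$.

The lower bound uses Otto's finite groups without short coset cycles [18, 19]. Brukhim et al. [5] earlier used finite coset complexes of a similar kind for a different problem, multiclass learnability.

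Section 2 describes the model and the methods. Section 3 gives the assumptions and the known results that we use. Section 4 proves the upper and lower bounds, and Section 5 concludes.

We write $[N]=\{1,\dots,N\}$, and $P_i$ for the coordinate projection onto block $i$. The dual of the norm $\|\cdot\|$ is $\|\cdot\|_*$, and $\sigma(\theta)=\max_{x\in\Omega}\langle\theta,x\rangle$. Logarithms have base 2. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Block coordinate gradient methods with a general Bregman function

Each loss comes with a fixed subgradient selection $g^t(x)\in\partial F^t(x)$, and we abbreviate $g^t=g^t(x^t)$. A Lipschitz regularization term, as in [13], is regarded as part of $F^t$.

**Definition 2.1.** *A one-block method knows $\Omega$, the norm, $h$, $G$, $D$ and $T$. At step $t$, using its earlier observations and its own randomness, it selects $x^t\in\Omega$ and $i_t\in[N]$. It then observes only $P_{i_t}g^t$. It is a BCG method if, in addition, $x^{t+1}$ differs from $x^t$ only in block $i_t$.*

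In the corresponding stochastic optimization problem, we minimize $\tilde F(x)=\mathbb E\,F(x,\zeta)$ over $\Omega$. The method is run on $F^t=F(\cdot,\zeta_t)$ with independent samples $\zeta_t$, and outputs a point $\bar x\in\Omega$. Its *error* is $\mathbb E\,\tilde F(\bar x)-\min_\Omega\tilde F$.

Our methods are of dual averaging type [16]. Let
$$\Phi(\theta)=\max_{x\in\Omega}\{\langle\theta,x\rangle-h(x)\}.$$
The maximizer is $\nabla\Phi(\theta)$. All three methods start from $\theta^1=0$ and $x^1=\nabla\Phi(0)$, use a learning rate $\lambda>0$, and stop after $T$ steps.

**Algorithm 1. The BCG method with the random rule.** Let $L=\lceil N\log(2N)\rceil$. At step $t$:

*Step 1:* If $t\equiv1\pmod L$, set $\bar y=\nabla\Phi(\theta^t)$.

*Step 2:* Draw $i_t$ uniformly, and set $\theta^{t+1}=\theta^t-\lambda NP_{i_t}g^t$.

*Step 3:* Set $x^{t+1}=x^t+P_{i_t}(\bar y-x^t)$.

The second method averages many block gradients and then corrects the average in the seminorm $|\theta|_\Omega=\sigma(\theta)+\sigma(-\theta)$.

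**Algorithm 2. The BCG method with corrected averages.** Let $\nu=\lceil\sqrt{T/N}\rceil$. In period $k=1,2,\dots$:

*Step 1:* Set $y^k=\nabla\Phi(\theta^k)$. Spend $N$ steps copying the blocks of $y^k$ into $x$ in cyclic order.

*Step 2:* Stay at $y^k$ for $N\nu$ steps, drawing each $i_t$ uniformly. Let $\hat g^k=\nu^{-1}\sum_tP_{i_t}g^t$, where the sum is over these steps.

*Step 3:* Choose $\tilde g^k\in\operatorname{argmin}\{|g-\hat g^k|_\Omega:\|g\|_*\le G\}$, and set $\theta^{k+1}=\theta^k-\lambda\tilde g^k$.

Both methods solve full-dimensional auxiliary problems, at intervals of at least $N$ steps. We count gradient information, not arithmetic operations.

The third method uses John's theorem [14], applied to the unit ball of $\|\cdot\|_*$. It provides a finitely supported random vector $a$ with $\|a\|_*=1$ such that $\Xi=\mathbb E\,aa^\top$ is invertible and
$$g^\top\Xi^{-1}g\le n\|g\|_*^2\quad\text{for all }g.\tag{2.1}$$
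John's theorem was used for exploration in linear bandits in [6].

**Algorithm 3. The method with variable blocks.** At step $t$:

*Step 1:* Set $y^t=\nabla\Phi(\theta^t)$, and draw independent $d_1,\dots,d_b\sim\mathcal N(0,\Xi^{-1})$.

*Step 2:* Observe the numbers $\langle g^t,d_j\rangle$, and set $\hat g^t=b^{-1}\sum_j\langle g^t,d_j\rangle\,\Xi d_j$.

*Step 3:* Set $\theta^{t+1}=\theta^t-\lambda\hat g^t$ and $x^{t+1}=y^t$.

This method observes and moves only within $\operatorname{span}\{d_1,\dots,d_b,y^t-x^t\}$, a subspace chosen before the loss is seen.

## 3 Basic assumptions

**Assumption 3.1.** *The set $\Omega$ is nonempty, compact and convex. The function $h:\Omega\to[0,D^2]$ is lower semicontinuous and 1-strongly convex with respect to $\|\cdot\|$.*

**Assumption 3.2.** *The losses are convex and independent of the randomness of the method, and $\|g^t(x)\|_*\le G$ for all $t$ and all $x\in\Omega$.*

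**Assumption 3.3.** *We have $\Omega=\Omega_1\times\cdots\times\Omega_N$ with $N\ge2$, and $\|\sum_is_iP_ix\|=\|x\|$ for all $x$ and all $s\in\{\pm1\}^N$.*

In the upper bounds we condition on the losses, so the best point $u$ is deterministic. Strong convexity at a midpoint shows that $\Omega$ has diameter at most $\sqrt8D$. Thus each step contributes at most $\sqrt8GD$ to the regret. Under Assumption 3.3, convexity gives
$$\Big\|\sum_ia_iP_ix\Big\|\le\max_i|a_i|\,\|x\|,\tag{3.1}$$
and the same holds for the dual norm.

Let $B(\theta',\theta)=\Phi(\theta')-\Phi(\theta)-\langle\nabla\Phi(\theta),\theta'-\theta\rangle$. We have $\sigma-D^2\le\Phi\le\sigma$. The standard duality between strong convexity and smoothness gives
$$\tfrac12\|\nabla\Phi(\theta')-\nabla\Phi(\theta)\|^2\le B(\theta',\theta)\le\tfrac12\|\theta'-\theta\|_*^2.\tag{3.2}$$
The following consequences are also standard.

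**Lemma 3.1.** *Suppose that Assumption 3.1 holds.*

*(a) If $\theta^1=0$ and $\theta^{j+1}=\theta^j-\lambda v^j$, then for every $u\in\Omega$,*
$$\lambda\sum_{j=1}^m\langle v^j,\nabla\Phi(\theta^j)-u\rangle\le D^2+\sum_{j=1}^mB(\theta^{j+1},\theta^j).$$

*(b) Let $M=\sum_jX_j$ be a finite sum of martingale differences with $\sum_j\mathbb E\|X_j\|_*^2\le V$. Then, for fixed $\theta$,*
$$\mathbb E\,B(\theta+M,\theta)=\mathbb E\,\Phi(\theta+M)-\Phi(\theta)\le V/2,\qquad\mathbb E\,\sigma(M)\le D\sqrt{2V}.$$

*Proof.* For (a), sum the definition of $B$, and use $\Phi(0)\le0$ and $\Phi(\theta^{m+1})\ge\langle\theta^{m+1},u\rangle-D^2$. The first part of (b) follows by applying (3.2) to each increment. It implies $\lambda\mathbb E\,\sigma(M)\le D^2+\lambda^2V/2$ for all $\lambda>0$, which gives the second part. □

We next recall two results needed for the lower bound. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs. A sequence $(a_j)$ is *predictable* if $a_j$ is a function of $\varepsilon_1,\dots,\varepsilon_{j-1}$. For a finite class $\mathcal F$ of real functions, let
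$$\mathfrak R_m(\mathcal F)=\sup_{(a_j)\text{ predictable}}\mathbb E\max_{f\in\mathcal F}\sum_{j=1}^m\varepsilon_jf(a_j).$$
This quantity is subadditive under sums of classes, and is unchanged if $\mathcal F$ is replaced by $-\mathcal F$.

A $\{0,1\}$-valued class *shatters* a complete binary tree, whose internal nodes are labelled by points, if the values along every branch are those of some member of the class. Its *Littlestone dimension* is the largest depth of a shattered tree. A class is *learnable with $d$ mistakes* if some deterministic predictor, told the true value after each prediction, errs at most $d$ times on any sequence labelled by a member. Such a class has dimension at most $d$ [15].

**Theorem 3.1** (Alon et al. [3]). *A $\{0,1\}$-valued class of Littlestone dimension at most $d$, where $d\ge1$, satisfies $\mathfrak R_m\le C\sqrt{dm}$ for all $m$.*

For a set $\alpha$ of generators of a group $\Gamma$, let $\Gamma_\alpha$ be the subgroup that it generates.

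**Theorem 3.2** (Otto [18]; see also [19, Sections 3 and 5]). *For every finite set $\mathcal V$, there is a finite group $\Gamma$, generated by $\mathcal V$ as a set of distinct nontrivial involutions, with the following property. Let $2\le p\le4$, and let $\eta_j\in\Gamma$ and $\alpha_j\subseteq\mathcal V$ satisfy $\eta_{j+1}\in\eta_j\Gamma_{\alpha_j}$ for all $j\in\mathbb Z_p$. Then for some $j$,*
$$\eta_j\Gamma_{\alpha_{j-1}\cap\alpha_j}\cap\eta_{j+1}\Gamma_{\alpha_j\cap\alpha_{j+1}}\ne\varnothing.$$

## 4 Regret analysis

### 4.1 Regret of the BCG method with the random rule

Inequality (3.2) bounds each $B(\theta+P_iy,\theta)$ by $\|y\|_*^2/2$. The average over the blocks is smaller by a logarithmic factor.

**Lemma 4.1.** *Under Assumptions 3.1 and 3.3, for all $\theta$ and $y$,*
$$\frac1N\sum_{i=1}^NB(\theta+P_iy,\theta)\le\frac{4\|y\|_*^2}{\log N}.$$

*Proof.* Let $m=\lceil\log N\rceil$, and let $Z_1,\dots,Z_N$ be independent, each a sum of $m$ independent uniform signs. The vector $Y=\sum_iZ_iP_iy$ is a sum of $m$ independent centered vectors of dual norm $\|y\|_*$. Since $\Pr(|Z_i|=m)=2^{1-m}\ge1/N$, we have $\mu:=\mathbb E\max_i|Z_i|\ge m/2$.

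Let $I$ maximize $|Z_i|$, with ties broken uniformly. Let $s$ be the sign of $Z_I$, chosen at random if $Z_I=0$. By symmetry, $(I,s)$ is uniform and $\mathbb E[Y\mid I,s]=s\mu P_Iy$. Jensen's inequality and Lemma 3.1(b) give
$$\frac1{2N}\sum_{i}\sum_{s=\pm1}B(\theta+sP_iy,\theta)\le\mathbb E\,B(\theta+Y/\mu,\theta)\le\frac{m\|y\|_*^2}{2\mu^2}\le\frac{2\|y\|_*^2}m.$$
Since $B\ge0$, we may drop the terms with $s=-1$. □

**Theorem 4.1.** *Under Assumptions 3.1–3.3, Algorithm 1 with $\lambda=D\sqrt{\log N}/(NG\sqrt T)$ satisfies*
$$\mathbb E\,R(T)\le CGD\,N\sqrt{T/\log N}.$$

*Proof.* Put $y^t=\nabla\Phi(\theta^t)$. The conditional mean of $NP_{i_t}g^t$ is $g^t$. Hence Lemmas 3.1(a) and 4.1 give
$$\mathbb E\sum_t\langle g^t,y^t-u\rangle\le\frac{D^2}\lambda+\frac{4\lambda N^2G^2T}{\log N}.\tag{4.1}$$

It remains to compare $x^t$ with $y^t$. For $s\le t\le s+L$, write $\theta^t=\theta^s+M-\lambda\sum_{j=s}^{t-1}g^j$. By (3.1), $M$ is a sum of at most $L$ martingale differences of dual norm at most $\lambda NG$. From (3.2) and Lemma 3.1(b),
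$$\mathbb E\|y^t-y^s\|\le\lambda GL+\big(2\,\mathbb E\,B(\theta^s+M,\theta^s)\big)^{1/2}\le\lambda G(L+N\sqrt L)=:\Delta.$$

Let $t_k=kL+1$ and $a_k=\mathbb E\|x^{t_k}-y^{t_k}\|$, so that $a_0=0$. For $t_k\le t\le t_{k+1}$, the vector $x^t-y^{t_k}$ is obtained from $x^{t_k}-y^{t_k}$ by setting to zero the blocks drawn at steps $t_k,\dots,t-1$. Independently of the past, $L$ draws miss some block with probability at most $N\exp(-L/N)\le1/2$. By (3.1), $a_{k+1}\le a_k/2+\Delta$. Therefore $a_k\le2\Delta$, and $\mathbb E\|x^t-y^t\|\le3\Delta$ for all $t$.

By convexity of the losses, $\mathbb E\,R(T)$ is at most the right side of (4.1) plus $3G\Delta T$. The result follows because $L+N\sqrt L\le CN^2/\log N$. □

**Remark 4.2.** If $h$ is block separable, then so is $\Phi$. In that case $y^t$ changes in only one block per step, so we may play $x^t=y^t$. Moreover, $\sum_iB(\theta+P_iy,\theta)=B(\theta+y,\theta)$. Lemma 3.1(a) with the best $\lambda$ then gives the familiar bound $GD\sqrt{2NT}$; compare [8, 9, 13].

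### 4.2 Regret of the BCG method with corrected averages

**Theorem 4.3.** *Under Assumptions 3.1–3.3, if $T\ge N$, then Algorithm 2 with $\lambda=D/(G\sqrt\nu)$ satisfies*
$$\mathbb E\,R(T)\le CGD\,N^{1/4}T^{3/4}.$$

*Proof.* Condition on the history before Step 2 of a complete period $k$. The $N\nu$ gradients $g^t=g^t(y^k)$ of that step are then fixed. Let $\bar g^k$ be their mean.

Since $\Omega$ is a product, $|\theta|_\Omega=\sum_i|P_i\theta|_\Omega$. The sequence $(\mathbf 1\{i_t=i\})_t$ has the same law for each $i$. Therefore
$$\begin{aligned}\mathbb E|\hat g^k-\bar g^k|_\Omega&=\sum_i\mathbb E\Big|\frac1\nu\sum_t\Big(\mathbf 1\{i_t=i\}-\frac1N\Big)P_ig^t\Big|_\Omega\\&=\mathbb E\Big|\frac1\nu\sum_t\Big(\mathbf 1\{i_t=1\}-\frac1N\Big)g^t\Big|_\Omega\le\frac{2\sqrt2\,GD}{\sqrt\nu},\end{aligned}$$
where we used Lemma 3.1(b) with $V=G^2/\nu$. The vector $\bar g^k$ is feasible in Step 3, so $\mathbb E|\tilde g^k-\bar g^k|_\Omega\le6GD/\sqrt\nu$.

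There are at most $\nu$ complete periods. Lemma 3.1(a) and (3.2) give $\sum_k\langle\tilde g^k,y^k-u\rangle\le\frac32GD\sqrt\nu$. Also, $\langle\theta,y^k-u\rangle\le|\theta|_\Omega$ for every $\theta$. Hence the sampling steps of the complete periods contribute at most
$$N\nu\,\mathbb E\sum_k\langle\bar g^k,y^k-u\rangle\le8GDN\nu^{3/2}.$$
There are at most $3N\nu$ other steps, each contributing at most $\sqrt8GD$. Finally, $\nu\le2\sqrt{T/N}$. □

### 4.3 A lower bound for all one-block methods

The hard problem has $S$ stages, each with a hidden group element. About $r$ observations of a block reveal what that block needs to know in the current stage, but leave the other blocks undetermined. A stage therefore lasts about $Nr$ steps. The main task is to show that this problem still has a Bregman function with $D\le CN\sqrt r$, with no further factor depending on $S$.

Fix $N\ge2$ and $T\ge1$, and put
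$$S=\max\Big\{1,\Big\lfloor\min\Big\{\sqrt{T/N},\frac N{\log N}\Big\}\Big\rfloor\Big\},\qquad T_0=\Big\lceil\frac{T+1}S\Big\rceil,\qquad r=\Big\lceil\frac{2T_0}N\Big\rceil.$$
Since $2T/(NS)\le r\le2+2T/(NS)$, we have
$$S\le r,\qquad S\le N/\log N,\qquad T/\sqrt r\ge\Lambda(N,T)/3.\tag{4.2}$$

Let $\ell$ be a large integer, to be fixed in Lemma 4.6. We call the elements of $[\ell]$ *rows*. Let $\mathcal V$ consist of all pairs $(v,j)$ with $v:[\ell]\to\{0,1,\dots,N\}$ and $j\in[\ell]$. The map $v$ will record which block has been observed in each row. Take $\Gamma$ from Theorem 3.2, and define the subgroups
$$A_{\rho,i}=\langle(v,j):v(\rho)=i\rangle,\qquad U_i=\langle(v,j):|v^{-1}(i)|\ge r\rangle,\qquad H_v=\langle(v,j):j\in[\ell]\rangle,$$
for $\rho\in[\ell]$ and $i\in[N]$. Below, a *coset* means a left coset of some $\Gamma_\alpha$.

**Lemma 4.2.** *(a) $\Gamma_\alpha\cap\Gamma_\beta=\Gamma_{\alpha\cap\beta}$. Hence a nonempty intersection of cosets is a coset.*

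*(b) Pairwise intersecting cosets have a common point.*

*(c) If four cosets are arranged in a cycle and each meets the next, then some three consecutive ones have a common point.*

*Proof.* For (a), take $\eta\in\Gamma_\alpha\cap\Gamma_\beta$ and apply Theorem 3.2 with $p=2$ to the points $1$ and $\eta$.

Given a cycle of three or four cosets $C_j$, choose $\eta_j\in C_{j-1}\cap C_j$. Theorem 3.2 gives a point of $C_{j-1}\cap C_j\cap C_{j+1}$ for some $j$. This proves (c), and (b) for three cosets. The general case of (b) follows by induction, replacing two cosets by their intersection. □

In particular,
$$A_{\rho,i}\cap A_{\rho,j}=\{1\}\quad(i\ne j),\qquad\bigcap_{\rho\in I}A_{\rho,i}\subseteq U_i\quad(|I|\ge r).\tag{4.3}$$
For $\eta,\omega\in\Gamma$, define
$$\chi_i(\eta;\omega,\rho)=\mathbf 1\{\omega A_{\rho,i}\cap\eta U_i\ne\varnothing\ \text{ and }\ \omega\notin\eta U_i\}.$$

**Lemma 4.3.** *(a) For fixed $\eta,\omega,\rho$, we have $\chi_i(\eta;\omega,\rho)=1$ for at most one block $i$.*

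*(b) For fixed $\eta,\omega,i$, this holds for fewer than $r$ rows $\rho$.*

*(c) For fixed $i$, the class $\{\chi_i(\eta;\cdot,\cdot):\eta\in\Gamma\}$ is learnable with $r$ mistakes, by a predictor that answers 0 until its first mistake.*

*Proof.* (a) Suppose that $\chi_i=\chi_j=1$ with $i\ne j$. The cosets $\omega A_{\rho,i},\ \eta U_i,\ \eta U_j,\ \omega A_{\rho,j}$ form a cycle. By Lemma 4.2(c), two opposite ones meet, and by symmetry we may assume that these are $\omega A_{\rho,i}$ and $\eta U_j$. Then $\omega A_{\rho,i}$, $\omega A_{\rho,j}$ and $\eta U_j$ intersect pairwise, so they have a common point. By (4.3), this point is $\omega$. Thus $\omega\in\eta U_j$, a contradiction.

(b) If $r$ rows had this property, the corresponding cosets $\omega A_{\rho,i}$ and $\eta U_i$ would have a common point. By (4.3) it lies in $\omega U_i$, which contradicts $\omega\notin\eta U_i$.

(c) The target function depends only on $U=\eta U_i$, so no mistakes are made once $U$ is known. After the first mistake, at $(\omega,\rho)$, set $I=\{\rho\}$ and $Q=\omega A_{\rho,i}$. The predictor maintains a coset $Q$ of $\bigcap_{\rho\in I}A_{\rho,i}$ that meets $U$.

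On a new point $(\omega,\rho)$, put $a=\omega A_{\rho,i}$, and predict 1 exactly when $Q\subseteq a$. There are three kinds of mistakes.

- A wrong prediction 1 implies $\omega\in U$, because $a$ meets $U$. This identifies $U$.
- A wrong prediction 0 with $a\cap Q=\varnothing$ also identifies $U$. Indeed, two distinct cosets of $U_i$ meeting both $a$ and $Q$ would contradict Lemma 4.2(c).
- After a wrong prediction 0 with $a\cap Q\ne\varnothing$, the coset $a\cap Q$ meets $U$ by Lemma 4.2(b). Also $\rho\notin I$, since otherwise $Q\subseteq a$. Replace $Q$ by $a\cap Q$ and add $\rho$ to $I$.

When $|I|=r$, (4.3) shows that $Q$ lies in a single coset of $U_i$, which must be $U$. □

We now define the geometry. The coordinates of block $i$ are the triples $(z,\rho,a)$, where $z\in\Gamma^{e-1}$ for some $e\in[S]$, $\rho$ is a row, and $a$ is a coset of $A_{\rho,i}$. For a *path* $\gamma\in\Gamma^S$, write $\gamma_{<e}=(\gamma_1,\dots,\gamma_{e-1})$, and put
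$$u_i^\gamma(z,\rho,a)=\mathbf 1\{z=\gamma_{<e},\ a\cap\gamma_eU_i\ne\varnothing\},\qquad\Omega_i=\operatorname{conv}\{u_i^\gamma:\gamma\in\Gamma^S\}.$$

For $\omega\in\Gamma$ and $s\in\{\pm1\}^N$, the *atom* $g(z,\omega,\rho,s)$ is the vector whose block $i$ has the single nonzero entry $s_i$, at the coordinate $(z,\rho,\omega A_{\rho,i})$. The convex hull of the atoms is invariant under sign changes of the blocks and contains all coordinate vectors. We take it as the unit ball of $\|\cdot\|_*$. Then Assumption 3.3 holds for $\Omega=\prod_i\Omega_i$. By the definitions,
$$\langle P_ig(z,\omega,\rho,s),u_i^\gamma\rangle=s_i\mathbf 1\{z=\gamma_{<e}\}\big(\mathbf 1\{\omega\in\gamma_eU_i\}+\chi_i(\gamma_e;\omega,\rho)\big).\tag{4.4}$$

**Lemma 4.4.** *For every $m$ and every predictable sequence of atoms $g_j$,*
$$\mathbb E\,\sigma\Big(\sum_{j=1}^m\varepsilon_jg_j\Big)\le CN\sqrt{rm}.$$
*The constant does not depend on $\ell$ or $\Gamma$.*

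*Proof.* Let $k=\min\{N,2^r\}$. By (4.2),
$$S\log(2kS)\le Ck.\tag{4.5}$$
Here we use $S\le N/\log N$ if $k=N$, and $S\le r$ if $k=2^r$.

Divide the blocks into at most $2N/k$ teams of size at most $k$. Fix a team. For each choice of paths $\gamma^i$, one per block of the team, the sum of (4.4) over the team is a function of $(z,\omega,\rho,s)$. It suffices to prove that this class of functions has $\mathfrak R_m\le Ck\sqrt{rm}$.

*The first term of (4.4).* For one block, this term is nonzero for only $S$ values of the pair $(z,\omega U_i)$. By memorizing those values, its positive and negative parts are each learnable with $S\le r$ mistakes. Theorem 3.1 bounds the total contribution of the team by $Ck\sqrt{rm}$.

*Sums with disjoint supports.* For $i$ in the team, call
$$\varphi_{i,z',\eta}(z,\omega,\rho,s)=s_i\mathbf 1\{z=z'\}\chi_i(\eta;\omega,\rho)$$
a *basic function*. Let $\mathcal D_p$ be the class of sums of at most $p$ basic functions with pairwise disjoint supports. We claim that
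$$\mathfrak R_m(\mathcal D_p)\le C\sqrt{prm\log(2p)}.\tag{4.6}$$
The proof is a counting argument in the style of [4, 12].

For fixed $i$, the positive parts of the basic functions are learnable with $r$ mistakes. Indeed, we may use the predictor of Lemma 4.3(c), since its first mistake reveals $z'$, and answer 0 whenever $s_i=-1$ or $z\neq z'$.

Suppose that the positive parts of $\mathcal D_p$ shatter a tree of depth $d\ge r$. For each branch, take a function realizing it. For each of its $p$ possible summands, record the block (or that the summand is absent) and the levels at which the predictor for that summand errs along the branch. These data determine the branch: run the predictors down the tree, correct them at the recorded levels, and add their values. Since $k+1\le3^r$,
$$2^d\le\Big((k+1)\sum_{j\le r}\binom dj\Big)^p\le(9d/r)^{rp}.$$
Hence $d\le Crp\log(2p)$. The negative parts are treated in the same way, and Theorem 3.1 gives (4.6).

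*The second term of (4.4).* Its sum over the team is $\sum_i\sum_{e\le S}\varphi_{i,\gamma^i_{<e},\gamma^i_e}$. The prefixes of the paths $\gamma^i$ form a rooted tree. Attach the summand $(i,e)$ to the $e$-th edge of $\gamma^i$. Summands on the same edge have disjoint supports by Lemma 4.3(a). Summands on edges leaving different nodes also have disjoint supports.

We use the heavy-light decomposition of [22]. The *load* of an edge is the number of blocks whose paths use it. At each internal node, call one outgoing edge of largest load *heavy*, and call the others *light*. The summands on all heavy edges add up to a member of $\mathcal D_{kS}$. By (4.5) and (4.6), they contribute at most $Ck\sqrt{rm}$.

A light edge has at most half the load of any edge above it. So no path uses two light edges with loads in $[p,2p)$, and there are at most $k/p$ such edges. Summing over dyadic ranges, at most $2k/p$ light edges have load at least $p$. Thus the $j$-th largest light load is at most $2k/j$, and the summands on that edge add up to a member of $\mathcal D_{\lfloor2k/j\rfloor}$. By (4.6), the light edges contribute at most
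$$C\sqrt{rm}\sum_{j=1}^{2k}\sqrt{\frac{2k}j\log\frac{4k}j}\le Ck\sqrt{rm}.\qquad\square$$

The next lemma turns this estimate into a Bregman function. The construction follows the martingale renorming idea of Pisier [20], used in online learning in [11, 23].

**Lemma 4.5.** *The above geometry satisfies Assumption 3.1 for some $h$, with $D=CN\sqrt r$.*

*Proof.* Write the bound of Lemma 4.4 as $V\sqrt m$. By Jensen's inequality, it also holds for sums stopped before time $m$. Fix $m$, put $\delta=V/\sqrt m$, and define
$$\Psi_m(\theta)=\sup\ \mathbb E\Big[\sigma\Big(\theta+\delta\sum_{j\le\tau}\varepsilon_jg_j\Big)-\delta^2\tau\Big].$$
The supremum is over predictable atoms $g_j$ and bounded stopping times $\tau\ge0$.

Cut the sum into consecutive pieces of length $m$. Sublinearity of $\sigma$, and Lemma 4.4 applied conditionally to each piece, give
$$\mathbb E\,\sigma\Big(\delta\sum_{j\le\tau}\varepsilon_jg_j\Big)\le\delta V\sqrt m\sum_{q\ge0}\Pr(\tau>qm)\le V^2+\delta^2\mathbb E\,\tau.$$
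Hence $\sigma\le\Psi_m\le\sigma+V^2$. Each $\Psi_m$ is convex and inherits every Lipschitz bound of $\sigma$. Taking an atom $g$ as the first step shows that
$$\Psi_m(\theta+\delta g)+\Psi_m(\theta-\delta g)\le2\Psi_m(\theta)+2\delta^2.$$
In other words, $j\mapsto\Psi_m(\theta+j\delta g)-j^2\delta^2$ is concave on $\mathbb Z$.

By the Arzelà–Ascoli theorem, a subsequence of $\Psi_m$ converges locally uniformly as $m\to\infty$. The limit $\Psi$ is convex and satisfies
$$\Psi(\theta+ag)+\Psi(\theta-ag)\le2\Psi(\theta)+2a^2$$
for all $a\ge0$ and all atoms $g$. By convexity, this extends to all $g$ with $\|g\|_*\le1$. For $x\in\partial\Psi(\theta)$, it follows that
$$\Psi(\theta+y)\le\Psi(\theta)+\langle x,y\rangle+2\|y\|_*^2.$$
Thus the conjugate $\Psi^*$ is $\frac14$-strongly convex with respect to $\|\cdot\|$. Since $\sigma\le\Psi\le\sigma+V^2$, its domain is $\Omega$, where its values lie in $[-V^2,0]$. Take $h=4(\Psi^*+V^2)$ and $D=2V$. □

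It remains to show that a one-block method cannot learn the hidden elements in time. Draw a path $w\in\Gamma^S$ and rows $\rho_1,\dots,\rho_{T+1}$ uniformly and independently. Put
$$a_e(\rho)=g(w_{<e},w_e,\rho,(1,\dots,1))\quad(e\in[S]),\qquad a_0(\rho)=0.$$
For every $x\in\Omega$ and $e\in[S]$, we have $0\le\langle P_ia_e(\rho),x\rangle\le1$. The value is 1 at the point $u^w=(u_1^w,\dots,u_N^w)$.

Step $t\le T+1$ belongs to *stage* $e(t)=\lceil t/T_0\rceil\le S$. Fix a deterministic one-block method, extended arbitrarily to all sequences of answers, and denote its output by $x^{T+1}$. For an integer sequence $\beta$ with $0\le\beta_t\le e(t)$, the *$\beta$-run* is the run in which the answer at step $t$ is $-P_{i_t}a_{\beta_t}(\rho_t)$.

A block is *rare* at step $t$ of a run if it was selected fewer than $r$ times earlier in stage $e(t)$. Since $T_0/r\le N/2$, at least $\lceil N/2\rceil$ blocks are rare. From now on, let $\delta=1/(2S)$.

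**Lemma 4.6.** *If $\ell$ is large enough in terms of $N$ and $T$, then with probability at least $1/2$, every $\beta$-run satisfies*
$$\sum_{i\text{ rare at }t}\langle P_ia_{e(t)}(\rho_t),x^t\rangle<\delta\qquad\text{for all }t\le T+1.\tag{4.7}$$

*Proof.* Fix $\beta$ and $t$, and let $e=e(t)$. Condition on distinct values of $\rho_1,\dots,\rho_{t-1}$, on $w_{<e}$, and on the answers before step $t$. This fixes $x^t$ and the earlier blocks. Define $v(\rho_j)=i_j$ for the steps $j<t$ of stage $e$, and let $v=0$ on all other rows.

The answers so far do not involve $w_{e+1},\dots,w_S$. They involve $w_e$ only through the cosets $w_eA_{\rho_j,i_j}$ for the steps $j<t$ of stage $e$. Each of these subgroups contains $H_v$. Hence $w_e$ is conditionally uniform on a union of cosets of $H_v$.

If $i$ is rare, then $H_v\cap U_i=\{1\}$ by Lemma 4.2(a). So a coset of $U_i$ contains at most one point of each coset of $H_v$. Since $|H_v|\ge\ell$, the conditional probability that $w_e\in\eta U_i$ is at most $1/\ell$ for every $\eta$.

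The row $\rho_t$ is still uniform and independent of $w$. By (4.4) and Lemma 4.3(b), the conditional mean of $\langle P_ia_e(\rho_t),u_i^\gamma\rangle$ is at most $r/\ell$ for every rare $i$ and every path $\gamma$. The same bound holds for the convex combination $P_ix^t$. By Markov's inequality, (4.7) fails for this $\beta$ and $t$ with conditional probability at most $Nr/(\ell\delta)$.

Including the possibility of a repeated row, the total failure probability is at most
$$\frac{(T+1)^2}\ell+(T+1)(S+1)^T\frac{Nr}{\ell\delta}.$$
This is at most $1/2$ for large $\ell$. □

**Theorem 4.4.** *For all $N\ge2$ and $T\ge1$, there are a dimension $n$, a set $\Omega\subset\mathbb R^n$, a norm and a function $h$ satisfying Assumptions 3.1 and 3.3, such that the following holds for every one-block method and every $G>0$.*

*(a) Some fixed sequence of linear losses satisfying Assumption 3.2 gives $\mathbb E\,R(T)\ge cGD\Lambda(N,T)$.*

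*(b) Some stochastic problem with piecewise linear losses satisfying Assumption 3.2 gives error at least $cGD\Lambda(N,T)/T$.*

*Proof.* Use the geometry above, with $G=1$ after scaling the losses. By Lemma 4.5 and (4.2), it suffices to prove regret at least $NT/8$ and error at least $N/8$. We prove these bounds for every deterministic method, on average over the random instance. The statement for randomized methods follows by averaging over their randomness and then fixing a worst instance.

(a) Let $F^t(x)=-\langle a_{e(t)}(\rho_t),x\rangle$. This produces the $\beta$-run with $\beta_t=e(t)$. The point $u^w$ has the least possible loss, $-N$, at every step. On the event of Lemma 4.6, the loss of the method is at least $-N/2-\delta$ at every step. Since $\delta\le N/4$, we obtain $\mathbb E\,R(T)\ge NT/8$.

(b) Let the sample be a uniform row $\rho$. Using small offsets as in [17], define
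$$F(x,\rho)=\max_{e\in[S]}\ \max_{I\subseteq[N],\ |I|=\lceil N/2\rceil}\Big\{-\sum_{i\in I}\langle P_ia_e(\rho),x\rangle-e\delta\Big\}.$$
The selected subgradient is the gradient of the first maximizing piece, in a fixed order. It has dual norm at most 1 by (3.1). For every $\rho$, the minimum of $F(\cdot,\rho)$ is $-\lceil N/2\rceil-\delta$, and it is attained at $u^w$.

We claim that, on the event of Lemma 4.6, the actual run is a $\beta$-run. Suppose that this holds before step $t$. By (4.7), a piece with $e=e(t)$ and with $I$ consisting of rare blocks has value greater than $-(e(t)+1)\delta$ at $x^t$. Every piece with $e>e(t)$ has value at most $-(e(t)+1)\delta$. So the selected piece has $e\le e(t)$, and the answer is either $0$ or $-P_{i_t}a_e(\rho_t)$. This proves the claim by induction.

On the same event, (4.7) with $t=T+1$ gives $F(x^{T+1},\rho_{T+1})>-(S+1)\delta$. This exceeds the minimum by at least $N/2-S\delta\ge N/4$. Off the event, the excess is nonnegative. Since $\rho_{T+1}$ is independent of $(w,x^{T+1})$, the average error is at least $N/8$. □

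Combining the three theorems gives the minimax rate.

**Corollary 4.5.** *Let $N\ge2$ and $T\ge1$. In the worst case over all dimensions and all problems satisfying Assumptions 3.1–3.3, the optimal expected regret is $\Theta(GD\Lambda(N,T))$, and the optimal stochastic error is $\Theta(GD\Lambda(N,T)/T)$. This holds both for one-block methods and for BCG methods. In particular, (1.2) holds for $0<\epsilon\le c$.*

*Proof.* The regret is bounded above by Theorems 4.1 and 4.3 and by the trivial bound $\sqrt8GDT$. For the stochastic problem, use the online-to-batch conversion of [7] and output $\bar x=T^{-1}\sum_tx^t$. Since $x^t$ is independent of $\zeta_t$, convexity bounds the error by $\mathbb E\,R(T)/T$. The lower bounds are Theorem 4.4, in which any value of $D$ is obtained by rescaling $\Omega$ and $h$. Solving for $T$ gives (1.2). □

**Remark 4.6.** Separable Bregman functions can be far from optimal, even on a product set. Take the geometry of Theorem 4.4 with $T=N^3$. By Remark 4.2, every block separable function satisfying Assumption 3.1 with a constant $D'$ has $D'^2\ge c(N/\log N)D^2$.

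### 4.4 Regret of the method with variable blocks

This subsection does not use Assumption 3.3. Put $\kappa=1+(n+2)/b$.

**Lemma 4.7.** *Under Assumptions 3.1 and 3.2, conditionally on the past, Algorithm 3 satisfies $\mathbb E\,\hat g^t=g^t$ and $\mathbb E\,B(\theta^{t+1},\theta^t)\le\lambda^2\kappa G^2/2$.*

*Proof.* Let $a_1,a_2,\dots$ be independent copies of the random vector defining $\Xi$. Apply Lemma 3.1(b) to $sm^{-1/2}\sum_{j\le m}\varepsilon_ja_j$, and let $m\to\infty$. The function $\Phi$ is Lipschitz and the second moments are bounded. Hence the central limit theorem gives
$$\mathbb E\,\Phi(\theta+sZ)\le\Phi(\theta)+s^2/2,\qquad Z\sim\mathcal N(0,\Xi),\tag{4.8}$$
for all $\theta$ and all real $s$.

We may assume $g=g^t\ne0$. Put $\alpha=(g^\top\Xi^{-1}g)^{1/2}$, so that $\alpha^2\le nG^2$ by (2.1). Define
$$\xi_j=\langle g,d_j\rangle/\alpha,\qquad W_j=\Xi d_j-\xi_jg/\alpha.$$
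The $\xi_j$ are independent standard normal variables. They are uncorrelated with the centered Gaussian vectors $W_j$, and hence independent of them. Since $\Xi d_j\sim\mathcal N(0,\Xi)$, Jensen's inequality shows that (4.8) also holds with $W_1$ in place of $Z$.

With $q=\sum_j\xi_j^2$, we have
$$\hat g^t=\frac qb\,g+\frac\alpha b\sum_j\xi_jW_j.$$
Its mean is $g$. Given the $\xi_j$, the last term has the law of $(\alpha\sqrt q/b)W_1$. Using (4.8), then (3.2), and the moments $\mathbb E\,q=b$ and $\mathbb E\,q^2=b^2+2b$, we get
$$\begin{aligned}\mathbb E\,\Phi(\theta^{t+1})&\le\mathbb E\,\Phi\Big(\theta^t-\frac{\lambda q}b\,g\Big)+\frac{\lambda^2\alpha^2}{2b}\\&\le\Phi(\theta^t)-\lambda\langle\nabla\Phi(\theta^t),g\rangle+\frac{\lambda^2G^2}2\Big(1+\frac2b+\frac nb\Big).\qquad\square\end{aligned}$$

**Theorem 4.7.** *Under Assumptions 3.1 and 3.2, Algorithm 3 with $\lambda=D/(G\sqrt{3\kappa T/2})$ satisfies*
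$$\mathbb E\,R(T)\le GD\sqrt{6\Big(1+\frac{n+2}b\Big)T}.$$
*For $b=\lceil n/N\rceil$, this is at most $GD\sqrt{6(N+3)T}$.*

*Proof.* Lemmas 3.1(a) and 4.7 give
$$\mathbb E\sum_t\langle g^t,y^t-u\rangle\le D^2/\lambda+\lambda\kappa G^2T/2.$$
We have $x^1=y^1$, and $x^t=y^{t-1}$ for $t\ge2$. By (3.2) and Lemma 4.7, $\mathbb E\|x^t-y^t\|\le\lambda G\sqrt\kappa\le\lambda G\kappa$. Hence $\mathbb E\,R(T)\le D^2/\lambda+3\lambda\kappa G^2T/2$, and the choice of $\lambda$ gives the result. □

As in Corollary 4.5, the average iterate has stochastic error at most $GD\sqrt{6\kappa/T}$.

## 5 Conclusion

We have determined the worst-case cost of observing one block gradient per loss, for product sets, norms invariant under sign changes of the blocks, and losses fixed in advance. With a general Bregman function, the minimax regret is $\Theta(GD\Lambda(N,T))$, and the minimax stochastic error is this quantity divided by $T$. The order $N\sqrt T$ stated in [13] can be improved to $\sqrt{NT}$ in the Euclidean case. For general geometries and long horizons, it can be improved only by a factor of order $\sqrt{\log N}$. Varying the Bregman function does not remove this loss, whereas varying the blocks does.

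Our hard instance comes from a very large finite group. We do not know whether a similar gap occurs when $n$ is polynomial in $N$ and $T$. The lower bound also does not cover methods that observe loss values in addition to block gradients.
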